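# A Short Proof that Compressed SGD Escapes Saddle Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Avdiukhin and Yaroslavtsev (2021) showed that stochastic gradient descent (SGD) with gradient compression, error feedback and Gaussian perturbations converges to an $\varepsilon$-second-order stationary point ($\varepsilon$-SOSP). We give a short, self-contained proof for the same algorithm under the same assumptions. It rests on two facts: from almost every iteration the algorithm barely moves for a long time, and from a point of negative curvature it moves with constant probability. One second-moment argument covers linear and general compressors, with or without Lipschitz stochastic gradients. It also improves the dependence on the compression parameter from $1/\mu^2$ to $1/\mu$ and shows that the compression error never has to be reset.

## 1 Introduction

When SGD runs on many machines, sending gradients can cost more than computing them. Compressed SGD sends a short approximation of each gradient and adds the discarded part to the next one. This method is known to find points with a small gradient. For a nonconvex objective such a point may be a saddle, so one also asks that the Hessian be almost positive semidefinite.

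Avdiukhin and Yaroslavtsev (2021), cited below as [AY], obtained the first such guarantee for compressed SGD. Their main result is a pair of theorems, one for general compressors (Theorem 3.3) and one for linear compressors (Theorem 3.4). This paper gives a simpler proof of both.

### 1.1 Related Work

**Escaping from saddle points.** Polynomial-time escape by noisy gradient methods goes back to Ge et al. (2015). The standard analysis is that of Jin et al. (2017, 2021), and it has three stages. An induction over time shows that two coupled runs separate near a saddle. An "improve or localize" lemma turns this movement into a decrease of the objective. Finally, the decreases are added up and compared with the increases caused by noise. Both [AY] and the later work of Avdiukhin et al. (2024) follow this plan.

We keep the reflection coupling of Jin et al. (2021) and the Cauchy–Schwarz estimate behind their localization lemma. Like Fang et al. (2019), we measure escape by exit from a ball. In place of the induction we use an exponentially weighted norm on trajectories, the classical device of the Lyapunov–Perron method. Qiu et al. (2026) use that method to prove asymptotic saddle avoidance.

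**Compressed SGD.** Error feedback is analyzed through corrected iterates by Stich et al. (2018) and Karimireddy et al. (2019). Stich and Karimireddy (2019) obtain first-order rates linear in $1/\mu$ by separating drift from noise in the compression error, and our Appendix A is essentially their argument. From [AY] we take the observation that, for a linear compressor, the difference of two error sequences is again an error-feedback sequence. Chen et al. (2024) prove second-order convergence without resets for a different algorithm, assuming sub-Gaussian noise and a compressor that contracts surely.

### 1.2 Our Contributions

Let $\alpha=1$ for Lipschitz stochastic gradients and $\alpha=d$ otherwise. Let $\beta=1$ for a linear compressor run without resets and $\beta=d$ otherwise.

**Theorem 1.1 (Informal, Theorems 3.1 and 3.2).** *With any $\mu$-compressor, most of the first*
$$T=\tilde O\left(\frac{\alpha}{\varepsilon^4}+\frac{\beta(1-\mu)}{\mu\,\varepsilon^{5/2}}\right)$$
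*iterates of compressed SGD are $\varepsilon$-SOSP. If resets are used, so are most of the points at which they occur.*

The bound in [AY] is $\tilde O\big(\frac{\alpha}{\varepsilon^4}+\frac{\sqrt{1-\mu}}{\mu\varepsilon^3}+\frac{\beta(1-\mu)}{\mu^2\varepsilon^{5/2}}\big)$, which is never smaller. Our main contribution is the proof. It consists of four lemmas and uses no outside result beyond elementary probability. Section 3.2 lists the parts of the earlier analysis that it removes.

## 2 Preliminaries

**Function Properties.** We minimize a twice differentiable $f\colon\mathbb R^d\to\mathbb R$ under the assumptions of [AY].

**Assumption 1.** For all $x,y$,
$$|f(x)-f(y)|\le f_{\max},\quad \|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\quad \|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|.$$

**Assumption 2.** For all $x$, the stochastic gradient satisfies $\mathbb E_\theta\nabla F(x,\theta)=\nabla f(x)$ and $\mathbb E_\theta\|\nabla F(x,\theta)-\nabla f(x)\|^2\le\sigma^2$.

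**Assumption 3 (Optional).** For all $x,y,\theta$, we have $\|\nabla F(x,\theta)-\nabla F(y,\theta)\|\le\tilde\ell\|x-y\|$. This is the case $\alpha=1$.

**Gradient Compression.** For $\mu\in(0,1]$, a randomized map $\mathcal C$ is a *$\mu$-compressor* if $\mathbb E_{\tilde\theta}\|x-\mathcal C(x,\tilde\theta)\|^2\le(1-\mu)\|x\|^2$ for all $x$. It is *linear* if every $\mathcal C(\cdot,\tilde\theta)$ is linear. RandomK, which keeps $k$ random coordinates, is linear with $\mu=k/d$.

**Stationary Points.** Let $0<\varepsilon\le1$. A point $x$ is an *$\varepsilon$-FOSP* if $\|\nabla f(x)\|\le\varepsilon$. It is an *$\varepsilon$-SOSP* if also $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\varepsilon}$.

**Notation.** The symbols $\lesssim$, $\asymp$ and $O$ hide factors polynomial in $L,\rho,1/\rho,\sigma,f_{\max}$ and, under Assumption 3, $\tilde\ell$. These factors depend on nothing else. The symbol $\tilde O$ also hides logarithms. For a random vector we write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.

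## 3 Algorithm and Analysis

**Algorithm.** We study Algorithm 1 of [AY]. Our $I$ is their $\mathcal I+1$.

> **Algorithm 1 (Compressed SGD).** Start at $x_0$ with $e_0=0$ and $t_0=0$. For $t=0,\dots,T-1$:
>
> 1. If resets are enabled, and $t-t_0\ge I$ or $\|x_t-\eta e_t-x_{t_0}\|>R$, set $t_0\gets t$, $x_t\gets x_t-\eta e_t$, $e_t\gets0$.
> 2. Draw $\theta_t$, $\tilde\theta_t$ and $\xi_t\sim\mathcal N(0,\frac{r^2}{d}\mathrm{Id})$ independently. Put $G_t=e_t+\nabla F(x_t,\theta_t)+\xi_t$.
> 3. Set $x_{t+1}=x_t-\eta\,\mathcal C(G_t,\tilde\theta_t)$ and $e_{t+1}=G_t-\mathcal C(G_t,\tilde\theta_t)$.

**Parameters.** Put $\kappa=2(1-\mu)/\mu$ and $\gamma=\sqrt{\rho\varepsilon}/4$. Let $\iota\ge C_0\log(2d/\varepsilon)$. The constant $C_0=O(1)$ is chosen last, so every quantity that is $O(1/\iota)$ is as small as we need. Take any step size
$$0<\eta\le\frac1{\iota^{10}}\min\left(\frac{\varepsilon^2}{\alpha},\frac{\sqrt\varepsilon}{\beta\kappa}\right),\tag{1}$$
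and set
$$r^2=\frac{\varepsilon^2}{\iota^8\eta},\qquad I=\left\lceil\frac{\iota}{\eta\gamma}\right\rceil,\qquad R=\frac{\sqrt\varepsilon}{\iota^2},\qquad T=\left\lceil\frac{\iota^8}{\eta\varepsilon^2}\right\rceil.\tag{2}$$

### 3.1 Convergence to an $\varepsilon$-SOSP

In both theorems, Assumptions 1 and 2 hold, $\mathcal C$ is a $\mu$-compressor, and the parameters satisfy (1) and (2).

**Theorem 3.1 (All iterates).** *With or without resets, the expected fraction of $x_0,\dots,x_{T-1}$ that are not $\varepsilon$-SOSP is $O(\iota^{-2})$. In particular, with probability $1-O(\iota^{-2})$, at least half are $\varepsilon$-SOSP.*

**Theorem 3.2 (Reset points).** *If resets are enabled, the same conclusions hold for the points $x_t$ at which a reset occurs. The number of resets is $O(\iota^7\varepsilon^{-3/2})$, both in expectation and with probability $1-O(\iota^{-2})$.*

Take $\iota=C_0\log(2d/\varepsilon)$. Up to the factors hidden in $\tilde O$, the choices (2) are those of [AY]. Their step size
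$$\tilde O\left(\min\left(\frac{\varepsilon^2}{\alpha},\ \frac{\mu\varepsilon}{\sqrt{1-\mu}},\ \frac{\mu^2\sqrt\varepsilon}{(1-\mu)\beta}\right)\right)$$
satisfies (1), because $\mu^2\le\mu$. So Theorem 3.1 contains their Theorem 3.4, and Theorem 3.2 contains their Theorem 3.3, including the $\tilde O(d\varepsilon^{-3/2})$ communication for resets. Equality in (1) gives Theorem 1.1.

The statements in [AY] specify no failure probability and are argued in expectation. Here the failure probability can be made any small constant by increasing $C_0$.

**Corollary 3.3.** *Suppose that $\mu=k/d\ge\mu_*:=\beta\varepsilon^{3/2}/\alpha$ and that one compressed message costs $\tilde O(k)$. Then $\tilde O(\alpha/\varepsilon^4)$ iterations without resets suffice, and each worker communicates $\tilde O(k\alpha/\varepsilon^4)$ in total.*

*Proof.* For $\mu\ge\mu_*$, the first term in Theorem 1.1 dominates. ∎

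The choice $\mu=\sqrt{\mu_*}$ recovers Theorems 1.1 and 1.2 of [AY]. For RandomK it gives communication $\tilde O(d\sqrt\alpha\,\varepsilon^{-13/4})$, while $k=\lceil d\mu_*\rceil$ gives $\tilde O(d\varepsilon^{-5/2}+\alpha\varepsilon^{-4})$.

### 3.2 Proof Sketch

Call an iteration *calm* if, for the next $I$ steps, the algorithm stays in a ball of radius $R$ and its compression error stays small. The first-order analysis shows that almost all iterations are calm (Lemma B.1). A coupling shows that an iteration with negative curvature fails to be calm with probability at least $1/4$ (Lemma B.2). Hence
$$\Pr[\text{negative curvature at }s]\le4\Pr[s\text{ is not calm}],$$
and averaging over $s$ proves Theorem 3.1. This removes three parts of the analysis in [AY].

- **Accounting for the objective at saddles.** We never show that an escape decreases $f$. The objective is telescoped once, in the first-order bound.
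- **The large- and small-gradient cases, and the need for resets.** In [AY], these bound the compression error after each individual saddle. We need a bound only for most windows, and Markov's inequality supplies it.
- **The induction over time.** In [AY], three error series are compared with a growing Gaussian term at every step. We discount by the growth rate and collect all errors into one number $D$. If $z$ is the size of the Gaussian term, then $D\lesssim(z+D)/\iota$, so $D$ is negligible.

Appendix B.3 is needed only for the statement about reset points. These are too sparse to be controlled by an average over all iterations, so we bound their gradients directly.

## 4 Conclusion

Second-order convergence of compressed SGD follows from its first-order analysis and one escape estimate, which requires only bounded variance. For linear compressors, our compression term $1/(\mu\varepsilon^{5/2})$ exceeds the first-order term $1/(\mu\varepsilon^2)$ of Stich and Karimireddy (2019) by a factor of $\varepsilon^{-1/2}$. We leave open whether this factor, or the factor $d$ for general compressors, is necessary.

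## A Convergence to $\varepsilon$-FOSP

Substituting (1) into (2) gives
$$r^2\ge\alpha\iota^2,\qquad \eta I\asymp\frac{\iota}{\sqrt\varepsilon},\qquad \eta^2I(1+\beta\kappa)\lesssim\iota^{-9},\qquad \frac TI\asymp\frac{\iota^7}{\varepsilon^{3/2}}.\tag{3}$$
For large $C_0$ we also have
$$\sigma\le r,\qquad \eta(L+3\gamma)\le\tfrac12,\qquad \rho R\le\gamma,\qquad \kappa+2\le1/\eta\le I\le T/2.$$

For the analysis, let the algorithm continue past time $T$. We write $x_t,e_t$ for the values after Step 1. They are determined by the history $\mathcal F_t$ of the samples drawn before iteration $t$, and $\mathbb E_t$ denotes expectation given $\mathcal F_t$. All second moments below are finite, since $\nabla f$ is Lipschitz and the noise has bounded variance.

Let $\zeta_t=\nabla F(x_t,\theta_t)-\nabla f(x_t)$ and $\psi_t=\zeta_t+\xi_t$, so that $\mathbb E_t\psi_t=0$ and $\mathbb E_t\|\psi_t\|^2\le2r^2$. Define the corrected iterate $y_t=x_t-\eta e_t$. A reset preserves $y_t$ and cannot increase $\|e_t\|$. Hence, with or without resets,
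$$y_{t+1}=y_t-\eta(\nabla f(x_t)+\psi_t),\qquad \mathbb E_t\|e_{t+1}\|^2\le(1-\mu)\,\mathbb E_t\|e_t+\nabla f(x_t)+\psi_t\|^2.\tag{4}$$

### A.1 Compression Error Bound

We state the bound abstractly, since we will also apply it to the difference of two runs.

**Lemma A.1.** *Let $u_t,b_t,m_t$ be square-integrable random vectors, with $u_t,b_t$ determined by $\mathcal F_t$, $u_0=0$ and $\mathbb E_tm_t=0$. Suppose that $\mathbb E_t\|u_{t+1}\|^2\le(1-\mu)\mathbb E_t\|u_t+b_t+m_t\|^2$ for $t<N$. Then*
$$\mathbb E_t\|u_{t+1}\|^2\le\left(1-\tfrac\mu2\right)\|u_t\|^2+\kappa\|b_t\|^2+(1-\mu)\mathbb E_t\|m_t\|^2,\tag{5}$$
$$\sum_{t<N}\mathbb E\|u_t\|^2\le\kappa\sum_{t<N}\mathbb E\left[(\kappa+2)\|b_t\|^2+\|m_t\|^2\right].\tag{6}$$

*Proof.* We have $\mathbb E_t\|u_t+b_t+m_t\|^2=\|u_t+b_t\|^2+\mathbb E_t\|m_t\|^2$. By convexity, $\|u+b\|^2\le\frac{\|u\|^2}{1-\mu/2}+\frac{\|b\|^2}{\mu/2}$. Since $1-\mu\le(1-\mu/2)^2$, this gives (5). For (6), take expectations in (5), sum over $t<N$, telescope, and multiply by $2/\mu=\kappa+2$. ∎

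### A.2 Compressed Descent Lemma

**Lemma A.2.** *For every $N\ge T$,*
$$\bar g:=\frac1N\sum_{t<N}\mathbb E\|\nabla f(x_t)\|^2\lesssim\eta r^2=\frac{\varepsilon^2}{\iota^8},\qquad \bar e:=\frac1N\sum_{t<N}\mathbb E\|e_t\|^2\lesssim\kappa r^2.$$

*Proof.* By smoothness, (4), and $\|\nabla f(y_t)-\nabla f(x_t)\|\le L\eta\|e_t\|$,
$$\begin{aligned}\mathbb E_tf(y_{t+1})&\le f(y_t)-\eta\langle\nabla f(y_t),\nabla f(x_t)\rangle+\tfrac{L\eta^2}2\left(\|\nabla f(x_t)\|^2+2r^2\right)\\&\le f(y_t)-\tfrac\eta4\|\nabla f(x_t)\|^2+\tfrac{L^2\eta^3}2\|e_t\|^2+L\eta^2r^2.\end{aligned}$$
Telescoping and using $1/(\eta N)\le\eta r^2$, we get $\bar g\lesssim\eta r^2+\eta^2\bar e$. By (4) and (6),
$$\bar e\le\kappa(\bar g/\eta+2r^2)\lesssim\kappa r^2+\eta\kappa\,\bar e.$$
Since $\eta\kappa\le\iota^{-10}$, the last term can be absorbed into the left side. Both bounds follow. ∎

## B Convergence to $\varepsilon$-SOSP

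**Definition.** Iteration $s$ is *calm* if, for all $t$ with $s\le t\le s+I$,
$$\|y_t-y_s\|+\eta\|e_t\|\le R\qquad\text{and}\qquad\eta^2\sum_{i=s}^t\|e_i\|^2\le\frac{r^2}{\beta\iota^3}.\tag{7}$$
The first inequality puts both $x_t$ and $y_t$ within distance $R$ of $y_s$.

### B.1 Most Iterations Are Calm

**Lemma B.1.** $\ \frac1T\sum_{s<T}\Pr[s\text{ is not calm}]\lesssim\iota^{-2}$.

*Proof.* Put $w_t=\eta^2(I\|\nabla f(x_t)\|^2+2r^2)$. By Lemma A.2 and (3),
$$\frac IT\sum_{t<2T}\mathbb Ew_t\lesssim(\eta I)^2\eta r^2\lesssim\frac{R^2}{\iota^2}.\tag{8}$$
For bounded stopping times $s\le\tau\le s+I$, we have
$$\mathbb E\|y_\tau-y_s\|^2\le2\,\mathbb E\sum_{s\le t<\tau}w_t,\qquad \eta^2\mathbb E\|e_\tau\|^2\le\eta^2\mathbb E\|e_s\|^2+\mathbb E\sum_{s\le t<\tau}w_t.\tag{9}$$
The first bound follows from (4), using Cauchy–Schwarz for the gradients and orthogonality of the martingale differences $\mathbf 1_{s\le t<\tau}\psi_t$. For the second, multiply (5) with $u_t=e_t$ by $\mathbf 1_{s\le t<\tau}$, sum over $t$, and use $\kappa\le I$.

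Now fix $s$. Let $\tau$ be the first time in $[s,s+I]$ at which the first inequality of (7) fails, or $s+I$ if there is none. Markov's inequality and (9) give
$$\Pr[s\text{ is not calm}]\lesssim\frac{\eta^2\mathbb E\|e_s\|^2}{R^2}+\sum_{t=s}^{s+I}\left(\frac{\mathbb Ew_t}{R^2}+\frac{\beta\iota^3\eta^2\,\mathbb E\|e_t\|^2}{r^2}\right).$$
Average over $s<T$. Only times $t<2T$ occur, each in at most $I+1$ windows. By Lemma A.2, (8) and (3), the average is
$$\lesssim\frac{\eta^2\kappa r^2}{R^2}+\iota^{-2}+\iota^3\eta^2I\beta\kappa\lesssim\iota^{-2}.\qquad∎$$

### B.2 Escaping From a Saddle Point

**Lemma B.2.** *If $\lambda_{\min}(\nabla^2f(y_s))\le-\gamma$, then $\Pr[s\text{ is calm}\mid\mathcal F_s]\le3/4$.*

*Proof.* Condition on $\mathcal F_s$ and renumber time so that $s=0$. The error $e_0$ may now be nonzero. Let $H=\nabla^2f(y_0)$ have smallest eigenvalue $-\lambda$, with unit eigenvector $v$. Then $\gamma\le\lambda\le L$. Put
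$$a=1+\eta\lambda,\qquad B=\frac{\mathrm{Id}-\eta H}{a},\qquad n=\left\lceil\frac\iota{\eta\lambda}\right\rceil\le I,\qquad h=\eta\sqrt n.$$
We have $\|B\|\le1$, $Bv=v$ and $a^n\ge2^\iota$. By (3), $h^2(1+\kappa)\lesssim\iota^{-9}$.

**Coupling.** Start a second run, marked by primes, from the same state. It uses the same $\theta_t,\tilde\theta_t$ and the reflected noise $\xi_t'=\xi_t-2\langle v,\xi_t\rangle v$, so the two runs have the same law. For any quantity $u$ write $\hat u=u-u'$. Thus $\hat y_0=\hat e_0=0$ and $\hat\xi_t=2\langle v,\xi_t\rangle v$.

Let $A_t\in\mathcal F_t$ be the event that both runs satisfy (7) at times $0,\dots,t$. Since $\Pr[A_n]\ge2\Pr[0\text{ is calm}]-1$, it suffices to prove $\Pr[A_n]\le1/2$.

Write $\nabla f(x_t)-\nabla f(x_t')=H_t\hat x_t$, where $H_t$ is the average Hessian on the segment from $x_t'$ to $x_t$. Then $\|H_t\|\le L$, and $\|H_t-H\|\le\rho R$ on $A_t$. By (4) and $\hat x_t=\hat y_t+\eta\hat e_t$,
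$$\hat y_{t+1}=aB\hat y_t-\eta(\hat\xi_t+p_t+\hat\zeta_t),\qquad p_t=(H_t-H)\hat y_t+\eta H_t\hat e_t.$$
Unrolling, we find that on $A_t$
$$\hat y_t=-\eta a^{t-1}(Z_t+D_t),\tag{10}$$
where
$$Z_t=\sum_{i<t}a^{-i}\hat\xi_i,\qquad D_t=\sum_{i<t}a^{-i}B^{t-1-i}\,\mathbf 1_{A_i}(p_i+\hat\zeta_i).$$
The vector $Z_t$ is a centered Gaussian multiple of $v$, and $\|Z_t\|_2\le z:=\|Z_n\|_2$ for $t\le n$. Since $a^{-2n}\le1/2$ and $1-a^{-2}\le2\eta\lambda$,
$$z^2=\frac{4r^2}d\sum_{t<n}a^{-2t}\ \ge\ \frac{r^2}{d\eta\lambda}\ \ge\ \frac{nr^2}{2d\iota}.\tag{11}$$

**Bounding the remainder.** For a random sequence $u$, define the seminorm $[u]$ by
$$[u]^2=\sum_{t<n}a^{-2t}\,\mathbb E\left[\mathbf 1_{A_t}\|u_t\|^2\right],$$
and put
$$D=\rho R\sqrt n\,[\hat y]+[\hat\zeta]+Lh\,[\hat e],\qquad M=z+D.$$
Apply Cauchy–Schwarz to the terms $p_i$ and orthogonality to the martingale differences $\mathbf 1_{A_i}\hat\zeta_i$. This gives $\|D_t\|_2\le\sqrt n\,[p]+[\hat\zeta]\le D$ for all $t\le n$. Hence, by (10),
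$$[\hat y]\le hM,\qquad [\hat x]\le[\hat y]+\eta[\hat e]\le hM+\frac{hM}{L\eta n}\le2hM.$$
We claim that each of the three terms of $D$ is $O(M/\iota)$.

1. *Change of the Hessian.* We have $\rho R\sqrt n\,[\hat y]\le\rho R\,\eta I\,M\lesssim M/\iota$.

2. *Stochastic noise.* Under Assumption 3, bounding a variance by a second moment gives $[\hat\zeta]\le\tilde\ell\,[\hat x]\le2\tilde\ell hM\lesssim M/\iota$. Otherwise $r^2\ge d\iota^2$ and $\mathbb E_t\|\hat\zeta_t\|^2\le4\sigma^2$. The identity in (11) then gives $[\hat\zeta]\le\sigma\sqrt d\,z/r\lesssim M/\iota$.

3. *Compression.* If $\beta=d$, the second inequality of (7) gives $\eta^2[\hat e]^2\le4r^2/(d\iota^3)$, so $h^2[\hat e]^2\le8z^2/\iota^2$ by (11). Otherwise $\mathcal C$ is linear and there are no resets, so
$$\hat e_{t+1}=\hat G_t-\mathcal C(\hat G_t,\tilde\theta_t),\qquad\hat G_t=\hat e_t+H_t\hat x_t+\hat\psi_t.$$
The weights $c_t=a^{-t}\mathbf 1_{A_t}$ are nonincreasing and determined by $\mathcal F_t$. Therefore Lemma A.1 applies to $u_t=c_t\hat e_t$, $b_t=c_tH_t\hat x_t$ and $m_t=c_t\hat\psi_t$. As $[\hat\psi]\le[\hat\zeta]+z\le M$, it gives
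$$[\hat e]^2\le\kappa\left(4L^2(\kappa+2)h^2+1\right)M^2\lesssim\kappa M^2.$$
Hence $Lh[\hat e]\lesssim h\sqrt\kappa\,M\lesssim M/\iota$.

Thus $D\lesssim(z+D)/\iota$. Since $D$ is finite, $D\lesssim z/\iota$.

**Separation.** On $A_n$ we have $\|\hat y_n\|\le2R$. By (10), (11) and the choice of $\iota$, on this event
$$\frac{\|Z_n+D_n\|}{z}\le\frac{4R\,2^{-\iota}}{\eta z}\le4\iota^22^{-\iota}\sqrt{\frac{dL}\varepsilon}\le\frac18.$$
The standard normal density is less than $1/2$, so
$$\Pr[A_n]\le\Pr\left[\|Z_n\|\le\frac z4\right]+\Pr\left[\|D_n\|\ge\frac z8\right]\le\frac14+\frac{64D^2}{z^2}\le\frac12.\qquad∎$$

**Proof of Theorem 3.1.** By Lemmas B.2 and B.1,
$$\sum_{s<T}\Pr\left[\lambda_{\min}(\nabla^2f(y_s))\le-\gamma\right]\le4\sum_{s<T}\Pr[s\text{ is not calm}]\lesssim\frac T{\iota^2}.\tag{12}$$
If neither event in (12) occurs at $s$, then $\lambda_{\min}(\nabla^2f(x_s))\ge-\gamma-\rho R\ge-\sqrt{\rho\varepsilon}$. By Lemma A.2 and Markov's inequality, $\sum_{s<T}\Pr[\|\nabla f(x_s)\|>\varepsilon]\lesssim T/\iota^8$. This proves the bound in expectation, and Markov's inequality gives the bound in probability. ∎

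### B.3 Reset Points

**Proof of Theorem 3.2.** Let $s_0=0$, and let $s_1<s_2<\cdots$ be the reset times. These are stopping times with $s_{i+1}\le s_i+I$. Call $[s_i,s_{i+1})$ an *epoch* and $x_{s_{i+1}}=y_{s_{i+1}}$ its *endpoint*. We count only epochs with $s_{i+1}<T$. There are at least $T/(2I)$ of them, so it suffices to show that in expectation $O(T/(\iota^2I))$ endpoints are not $\varepsilon$-SOSP.

**Exceptional epochs.** We discard three kinds of epochs. Each kind has expected count $O(T/(\iota^2I))$.

- *Epochs with $\|y_{s_{i+1}}-y_{s_i}\|>R$.* Apply (9) between $\min(s_i,T)$ and $\min(s_{i+1},T)$, sum over $i$, and use (8). Every other epoch has length exactly $I$ and keeps $y_t$ within $R$ of $y_{s_i}$, including at its endpoint. There are at most $T/I$ of those, which with (3) proves the bounds on the number of resets.
- *Other epochs with $\lambda_{\min}(\nabla^2f(y_{s_i}))\le-2\gamma$.* Each contains $I$ iterations counted on the left of (12).
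- *Epochs with $\eta^2\sum_{s_i\le t<s_{i+1}}\|e_t\|^2>r^2$.* By Lemma A.2 and (3), their expected count is $\lesssim\eta^2\kappa T\lesssim T/(\iota^9I)$.

The endpoint of every remaining epoch has $\lambda_{\min}\ge-3\gamma$, so only its gradient has to be bounded.

**The gradient at an endpoint.** Renumber such an epoch as $[0,I)$ and put
$$K=\nabla^2f(y_0)+3\gamma\,\mathrm{Id},\qquad q_t=\nabla f(y_0)+K(y_t-y_0),\qquad b_t=\nabla f(x_t)-q_t.$$
The spectrum of $K$ lies in $[\gamma,L+3\gamma]$. For $t\le I$,
$$\|b_t\|\le\rho R^2+3\gamma R+L\eta\|e_t\|\lesssim\varepsilon/\iota^2+\eta\|e_t\|.$$
By (4), $q_{t+1}=q_t-\eta K(q_t+b_t+\psi_t)$. With $P_j=\eta K(\mathrm{Id}-\eta K)^j$, this gives
$$q_I=(\mathrm{Id}-\eta K)^Iq_0-\sum_{j<I}P_jb_{I-1-j}-S,\qquad S=\sum_{j<I}P_j\psi_{I-1-j}.$$
Since $x(1-x)^j\le x/(1+jx)$ on $[0,1]$, we have $\|P_j\|\lesssim\eta/(1+\eta j)$. Therefore
$$\sum_{j<I}\|P_j\|\lesssim\iota,\qquad\sum_{j<I}\|P_j\|^2\lesssim\eta.$$
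Also $\|q_0\|^2\le2Lf_{\max}$, because a gradient step of size $1/L$ from $y_0$ lowers $f$ by at least $\|q_0\|^2/(2L)$. Using $e_I=0$, and Cauchy–Schwarz for the terms $\eta\|e_t\|$, we obtain
$$\|\nabla f(x_I)\|\le\|S\|+O\left(\exp(-\iota)+\varepsilon/\iota+\sqrt\eta\,r\right)\le\|S\|+\varepsilon/2.$$

It remains to count the epochs with $\|S\|>\varepsilon/2$. Define $S$ from the next $I$ noise vectors whenever $s_i<T$ and $\lambda_{\min}(\nabla^2f(y_{s_i}))>-2\gamma$, even if the epoch ends early. This condition and the matrices $P_j$ are determined by $\mathcal F_{s_i}$. By orthogonality,
$$\mathbb E\left[\|S\|^2\mid\mathcal F_{s_i}\right]\le2r^2\sum_{j<I}\|P_j\|^2\lesssim\varepsilon^2/\iota^8,$$
so $\|S\|>\varepsilon/2$ has conditional probability $O(\iota^{-8})$. The expected number of indices $i$ with $s_i<T$ is $O(T/I)$. These epochs therefore contribute $O(T/(\iota^8I))$ in expectation, which completes the proof. ∎
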